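# Exact Minimax Rates and a Computational Gap for Convolutional Sparse Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional sparse dictionary learning (CSDL) models a signal of length $N$ as a combination, of $\ell_1$ weight at most $\lambda$, of shifts of $K$ unknown patterns of length $n$. Singh, Póczos and Ma stated bounds on its reconstruction risk that, for independent noise, charge nothing for learning the patterns. We determine the minimax risk up to universal constants for all values of the parameters, under jointly sub-Gaussian noise and under arbitrarily dependent noise with sub-Gaussian tails or $p\ge2$ moments. Constrained least squares attains all three rates. These rates sharpen two of the earlier upper bounds and correct the third. We then give a semidefinite estimator that needs no assumption on the dictionary and, in a polynomial range of parameters, loses a factor $n^{1/4+o(1)}$ against the minimax risk. Under the bipartite planted clique conjecture, no polynomial-time estimator has a smaller exponent.

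## 1 Introduction

Long recordings often consist of a few short patterns that recur at unknown times. CSDL exploits this by fitting the patterns and their locations together. When the purpose is denoising, only the fitted signal matters, so one can hope for guarantees that allow arbitrarily correlated and overlapping patterns.

Singh, Póczos and Ma [20] began the minimax study of this problem. At noise level $\sigma$, they stated rates of order $\lambda\sigma\sqrt{n\log N}/N$ for dependent noise and $\lambda\sigma\sqrt{\log N}/N$ for jointly sub-Gaussian noise. They left open the optimal rate under heavy tails, and they assumed that a non-convex program can be solved to global optimality.

The **main goal** of this paper is to find what an unknown dictionary costs, both statistically and computationally. Put $r=\lambda/\sigma$. We prove that under jointly sub-Gaussian noise the minimax risk is always of order

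$$
\frac{\sigma^2}{N}\min\Big\{r^2,\ N,\ r\sqrt{\log(e+N/r)}+\min\big\{r\sqrt n,\ Kn+r\sqrt{\log K}\big\}\Big\}.
$$

The inner minimum is absent from [20], and it can dominate by a polynomial factor. We obtain equally complete answers for dependent and heavy-tailed noise.

For polynomially related parameters with $Kn^{5/4}\le r\le\sqrt{KN}\,n^{-1/4}$, the displayed rate reduces to $\lambda\sigma\sqrt{\log N}/N$. In this range we show that the best polynomial-time rate is instead $\lambda\sigma n^{1/4+o(1)}/N$. The lower half of this last statement rests on a hardness conjecture. Every other result is unconditional.

**Paper Organization:** Sections 2 and 3 set up the problem, and Section 4 describes earlier work. Section 5 states the results and Section 6 discusses them. The proofs are in the Appendix.

## 2 Notation

We write $[m]=\{1,\dots,m\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, except in asymptotic statements, where constants may depend on the fixed exponents.

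**Multi-convolution:** Let $1\le n\le N$. For $u\in[N-n+1]$, the isometry $S_u:\mathbb R^n\to\mathbb R^N$ places a vector in coordinates $u,\dots,u+n-1$. For $R\in\mathbb R^{(N-n+1)\times K}$ and $D\in\mathbb R^{n\times K}$ with columns $R_k$ and $D_k$,

$$
R\otimes D=\sum_k R_k*D_k=\sum_{u,k}R_{uk}S_uD_k .
$$

**Matrix norms:** $\|A\|_{1,1}$ is the sum of the absolute entries of $A$, $\|A\|_{2,\infty}$ is its largest Euclidean column norm, and $\|A\|_{2,2}$ is its Frobenius norm.

**Problem Domain:** For $K\ge1$ and $\lambda>0$, the signal class is

$$
\mathcal X_{K,\lambda}=\{R\otimes D:\ \|R\|_{1,1}\le\lambda,\ \|D\|_{2,\infty}\le1\}.
$$

By the triangle inequality, and by concatenating dictionaries, all $x,x'\in\mathcal X_{K,\lambda}$ satisfy

$$
\|x\|_2\le\lambda,\qquad \|x\|_1\le\lambda\sqrt n,\qquad x-x'\in\mathcal X_{2K,2\lambda}. \tag{1}
$$

## 3 Background: Convolutional Sparse Dictionary Learning

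We observe $Y=X+\varepsilon\in\mathbb R^N$ with $X\in\mathcal X_{K,\lambda}$. The *constrained CSDL estimator* is any measurable choice of

$$
\hat X_\lambda\in\arg\min_{x\in\mathcal X_{K,\lambda}}\|Y-x\|_2^2 .
$$

We consider the three classes of noise laws used in [20].

1. *Componentwise sub-Gaussian noise*, $\mathcal C_\sigma$: $\mathbb Ee^{t\varepsilon_i}\le e^{t^2\sigma^2/2}$ for all $i$ and all $t\in\mathbb R$.
2. *Finite-moment noise*, $\mathcal M_{p,\sigma}$ with $2\le p<\infty$: $\mathbb E|\varepsilon_i|^p\le\sigma^p$ for all $i$.
3. *Jointly sub-Gaussian noise*, $\mathcal J_\sigma$: $\mathbb Ee^{\langle v,\varepsilon\rangle}\le e^{\|v\|_2^2\sigma^2/2}$ for all $v\in\mathbb R^N$.

None of them requires independent coordinates. We also write $\mathcal G_\sigma=\{\mathcal N(0,\sigma^2I_N)\}\subset\mathcal J_\sigma$. For a class $\mathcal P$, define

$$
\operatorname{Risk}(\hat X,\mathcal P)=\sup_{X\in\mathcal X_{K,\lambda}}\ \sup_{P\in\mathcal P}\ \frac1N\,\mathbb E\|\hat X-X\|_2^2,
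\qquad M(\mathcal P)=\inf_{\hat X}\operatorname{Risk}(\hat X,\mathcal P).
$$

## 4 Related Work

The closest work is [20]. For the risk of $\hat X_\lambda$ over $\mathcal C_\sigma$, $\mathcal M_{p,\sigma}$ and $\mathcal J_\sigma$ respectively, it states the bounds

$$
\frac{4\lambda\sigma\sqrt{2n\log(2N)}}{N},\qquad
\frac{4\lambda\sigma N^{1/p}n^{\frac{p-2}{2p}}}{N},\qquad
\frac{4\lambda\sigma\sqrt{2\log(2(N-n+1))}}{N}. \tag{2}
$$

We know of no later improvement for this class, and we compare our rates with (2) in Section 5.3. Papyan, Sulam and Elad [17] study a different question, the stable recovery of convolutional codes under coherence conditions.

For $n=1$ the class is an $\ell_1$ ball, whose Gaussian minimax risk is due to Donoho and Johnstone [10]; see also Birgé and Massart [4]. For non-convolutional dictionary learning with exactly sparse codes, Klopp, Lu, Tsybakov and Zhou [15] and Gao, van der Vaart and Zhou [11] obtain rates that include the number of dictionary entries, as ours includes $Kn$. Our upper bound uses Maurey's sampling argument [18]. Bellec [2] used that argument to bound localized widths of the convex hull of a fixed dictionary. Here each sample determines a subspace, which avoids discretizing the unknown dictionary.

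Our semidefinite estimator draws on three earlier ideas.

1. Trace and entrywise $\ell_1$ control of a lifted matrix was used for sparse PCA by d'Aspremont et al. [7] and for dictionary learning by Bach, Mairal and Ponce [1]. Chambolle, Holler and Pock [6] apply lifting to convolutional atoms.
2. Fractional weights that set aside a few exceptional observations come from algorithmic robust statistics [9].
3. Diakonikolas, Hopkins, Pensia and Tiegel [8] use Talagrand's comparison theorem to transfer semidefinite certificates from Gaussian to sub-Gaussian data.

Our hardness proof follows the approach of Berthet and Rigollet [3]. It converts bits to Gaussians in the manner of Ma and Wu [16], and it starts from a conjecture stated by Brennan and Bresler [5].

## 5 Theoretical Results

With $r=\lambda/\sigma$, define

$$
\begin{aligned}
\Psi_{\rm comp}&=\min\Big\{r^2,\ N,\ r\sqrt{n\log\big(e+N/(r\sqrt n)\big)}\Big\},\\
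\Psi_p&=\min\Big\{r^2,\ N,\ N^{\frac1{p-1}}(r\sqrt n)^{\frac{p-2}{p-1}}\Big\},\\
\Psi_{\rm joint}&=\min\Big\{r^2,\ N,\ r\sqrt{\log(e+N/r)}+\min\big\{r\sqrt n,\ Kn+r\sqrt{\log K}\big\}\Big\}.
\end{aligned}
$$

Theorems 1–5 hold for all $1\le n\le N$, $K\ge1$, $\lambda,\sigma>0$ and $p\ge2$. Their constants depend on none of these parameters.

### 5.1 Upper Bounds for Constrained CSDL

We start with noise that is controlled only one coordinate at a time.

**Theorem 1 (Upper Bounds for Componentwise Noise).**

$$
\operatorname{Risk}(\hat X_\lambda,\mathcal C_\sigma)\lesssim\frac{\sigma^2}{N}\Psi_{\rm comp},\qquad
\operatorname{Risk}(\hat X_\lambda,\mathcal M_{p,\sigma})\lesssim\frac{\sigma^2}{N}\Psi_p .
$$

Under joint sub-Gaussianity, the same estimator benefits from the reuse of patterns.

**Theorem 2 (Upper Bound for Jointly Sub-Gaussian Noise).**

$$
\operatorname{Risk}(\hat X_\lambda,\mathcal J_\sigma)\lesssim\frac{\sigma^2}{N}\Psi_{\rm joint}.
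$$

### 5.2 Lower Bounds

All three upper bounds are optimal throughout the parameter space.

**Theorem 3 (Lower Bounds for Componentwise Noise).**

$$
M(\mathcal C_\sigma)\gtrsim\frac{\sigma^2}{N}\Psi_{\rm comp},\qquad
M(\mathcal M_{p,\sigma})\gtrsim\frac{\sigma^2}{N}\Psi_p .
$$

*Each bound holds already for one symmetric noise law that is known to the estimator.*

**Theorem 4 (Lower Bound for Jointly Sub-Gaussian Noise).**

$$
M(\mathcal J_\sigma)\ge M(\mathcal G_\sigma)\gtrsim\frac{\sigma^2}{N}\Psi_{\rm joint}.
$$

### 5.3 Comparison to Earlier Bounds

*Jointly sub-Gaussian noise.* The third bound in (2), which is Theorem 5 of [20], is false in general. Take $K=1$, $N=n^2$ and $r=\sqrt n$. Then $\Psi_{\rm joint}=n$, so every estimator has risk $\gtrsim\sigma^2n/N$, whereas (2) gives $O(\sigma^2\sqrt{n\log n}/N)$. The proof in [20] applies a maximal inequality for a fixed dictionary to the fitted dictionary, which depends on the noise.

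*Componentwise sub-Gaussian noise.* Theorem 1 replaces $\log N$ by $\log(e+N/(r\sqrt n))$. The lower bounds stated in [20, Theorems 6 and 7] would forbid this, but they cannot hold for all $\lambda$. At $r=N$, with $n$ fixed and $N$ large, they exceed $\sigma^2$, which bounds the risk of $Y$ itself.

*Finite moments.* In units of $4\sigma^2/N$, the second bound in (2) is the geometric mean, with weights $1/p$ and $1-1/p$, of the first and third entries of $\Psi_p$. It is therefore loose whenever these entries have different orders. For $p=4$, fixed $n$ and $r=N^{3/4}$, it does not tend to zero, while the true risk is of order $\sigma^2N^{-1/6}$. This settles the question of its tightness raised in [20].

### 5.4 Polynomial-Time Estimation

For $K\ge N-n+1$, the class $\mathcal X_{K,\lambda}$ is the convex set $\{\sum_uS_uw_u:\sum_u\|w_u\|_2\le\lambda\}$. This is an overlapping group lasso ball [14], and it contains the class for every smaller $K$. By Theorems 1–4, projection onto it is rate-optimal for componentwise noise, and also for jointly sub-Gaussian noise when $r\le K\sqrt n$. For larger $r$, its guarantee retains the term $r\sqrt n$. We now give an efficient estimator that replaces this term by roughly $rn^{1/4}$ once $r\ge Kn^{5/4}$.

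Rescale so that $\sigma=1$, and put

$$
L=\log(eN),\qquad \bar n=n+L,\qquad a=(\lambda\bar n/K)^{1/3}.
$$

Split $[N]$ into $J=\lceil N/n\rceil$ consecutive blocks of length $n$, the last possibly shorter. Let $P_i$ be the coordinate projection onto block $i$, and let $\mathcal I=\{(i,u):P_iS_u\ne0\}$. Each $u$ occurs in at most two pairs of $\mathcal I$.

The variables are a vector $h\in[0,1]^J$ and matrices $U\in\mathbb R^{\mathcal I\times\mathcal I}$, $W\in\mathbb R^{\mathcal I\times n}$, $V\in\mathbb R^{n\times n}$. They are subject to

$$
\sum_ih_i\le\frac{2\lambda}a,\qquad
\begin{pmatrix}U&W\\W^\top&V\end{pmatrix}\succeq0,\qquad
\operatorname{tr}V\le\lambda,\qquad \|U\|_{1,1}\le4\lambda,\qquad \operatorname{tr}U\le2Ka. \tag{3}
$$

Writing $W_{(i,u)}\in\mathbb R^n$ for a row of $W$, set

$$
\tilde X=\sum_ih_iP_iY+\mathcal A(W),\qquad \mathcal A(W)=\sum_{(i,u)\in\mathcal I}P_iS_uW_{(i,u)} .
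$$

The estimator minimizes $\|Y-\tilde X\|_2^2$ subject to (3), to additive accuracy $\lambda$. The weights $h$ let it copy a few blocks directly from the data, and the semidefinite part explains the other blocks with a shared dictionary. The program is convex, with an explicit bounded feasible set that has non-empty interior, so it can be solved to this accuracy in polynomial time [12]. Rounding $a$ within a factor of two affects only the constant below.

**Theorem 5 (Upper Bound for the Semidefinite Estimator).**

$$
\operatorname{Risk}(\tilde X,\mathcal J_\sigma)\lesssim\frac{\sigma^2}{N}\Big(r(\bar nL)^{1/4}+K^{1/3}(r\bar n)^{2/3}\Big).
$$

*The first term dominates when $r\ge K\bar n^{5/4}$.*

For the converse, a *polynomial-time estimator* is a randomized algorithm that reads $Y$ rounded to polynomially many digits and always halts in polynomial time. We use the following form of [5, Conjecture 2.3].

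**Conjecture (Bipartite Planted Clique).** *Let $m$ and $n$ be polynomial in one another, and let $s_1=o(\sqrt m)$ and $s_2=o(\sqrt n)$. Under $H_0$, the matrix $Z\in\{\pm1\}^{m\times n}$ is uniform. Under $H_1$, a uniformly chosen $s_1\times s_2$ submatrix of such a matrix is overwritten with $+1$. No randomized polynomial-time test has both error probabilities tending to zero.*

**Theorem 6 (Computational Lower Bound).** *Assume the conjecture. Fix rationals $\nu,\kappa,\beta\ge0$ with*

$$
\kappa+\tfrac14<\beta\le\tfrac{\nu+\kappa}2-\tfrac14 .
$$

*Let $n\to\infty$ with $N=\lceil n^\nu\rceil$, $K=\lceil n^\kappa\rceil$, $\lambda=\lceil n^\beta\rceil$ and $\sigma=1$. Then, for every $\delta>0$, no polynomial-time estimator satisfies $\operatorname{Risk}(\hat X,\mathcal G_1)=O(\lambda n^{1/4-\delta}/N)$.*

**Corollary 7 (The Computational Gap).** *In the scaling of Theorem 6, suppose also that $\beta\ge\kappa+5/4$. Then*

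$$
M(\mathcal G_1)\asymp M(\mathcal J_1)\asymp\frac{\lambda\sqrt{\log n}}N,\qquad
\operatorname{Risk}(\tilde X,\mathcal J_1)\lesssim\frac{\lambda(n\log n)^{1/4}}N .
$$

*Under the conjecture, no polynomial-time estimator improves the exponent $1/4$ of $n$, even for Gaussian noise.*

One example is $K=1$, $N=n^4$, $\lambda=\lceil n^{3/2}\rceil$. The gap therefore occurs with a single pattern.

## 6 Discussion

Each term of $\Psi_{\rm joint}$ has a simple meaning. The entries $r^2$ and $N$ correspond to the estimators $0$ and $Y$, and $r\sqrt{\log(e+N/r)}$ pays for locating the occurrences. One then either estimates every occurrence separately, at cost $r\sqrt n$, or learns $Kn$ dictionary entries and pays $r\sqrt{\log K}$ to assign patterns to occurrences. Under componentwise noise $K$ disappears from the rate, because the noise can imitate even a known pattern.

The rates give exact conditions for consistency. Along any sequence of parameters,

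$$
M(\mathcal J_\sigma)/\sigma^2\to0\iff\min\big\{r\sqrt n,\ Kn+r\sqrt{\log(eK)}\big\}=o(N).
$$

For $\mathcal C_\sigma$, and for $\mathcal M_{p,\sigma}$ with fixed $p>2$, the condition is $r\sqrt n=o(N)$. Thus heavy tails with more than two moments slow convergence but leave the threshold for consistency unchanged.

### 6.1 Future Work

We have not determined the polynomial-time rate when $K\sqrt n<r<Kn^{5/4}$, or when $r>\sqrt{KN}\,n^{-1/4}$. In particular, we do not know whether the second term of Theorem 5 can be reduced to $Kn$. It would also be useful to adapt to unknown $n$, $K$ and $\lambda$, and to base Theorem 6 on the ordinary planted clique conjecture.

## Appendix A: Lemmas

By rescaling, we take $\sigma=1$ from now on, so that $r=\lambda$. The letter $\zeta$ denotes a standard Gaussian vector, and $\Pi_F$ is the orthogonal projection onto a subspace $F$. Noise in $\mathcal J_1$ has mean zero and satisfies $\mathbb E\langle v,\varepsilon\rangle^2\le\|v\|_2^2$.

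The proof of Theorem 5 uses two published results.

- **Talagrand's comparison inequality** [21, Section 8.6]. For noise in $\mathcal J_1$ and any bounded $T\subset\mathbb R^N$,
$$\mathbb E\sup_{v\in T}\langle\varepsilon,v\rangle\lesssim\mathbb E\sup_{v\in T}\langle\zeta,v\rangle .$$
- **The Hanson–Wright inequality** [19]. There is a universal $c>0$ such that, for every square matrix $B$ and $x>0$,
$$\mathbb P\big(|\zeta^\top B\zeta-\operatorname{tr}B|>x\big)\le2\exp\big(-c\min\{x^2/\|B\|_{2,2}^2,\ x/\|B\|_{\rm op}\}\big).$$

The first two lemmas serve the upper bounds.

**Lemma 8 (Maximal Projection).** *Let $\mathcal F$ be a finite family of subspaces of dimension at most $d$. For noise in $\mathcal J_1$,*

$$
\mathbb E\max_{F\in\mathcal F}\|\Pi_F\varepsilon\|_2^2\le2d+4\log|\mathcal F| .
$$

*Proof.* Linearize with an independent $\zeta$, as in [13]:

$$
\mathbb Ee^{\|\Pi_F\varepsilon\|_2^2/4}=\mathbb Ee^{\langle\Pi_F\zeta,\varepsilon\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi_F\zeta\|_2^2/4}\le2^{d/2}.
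$$

By Jensen's inequality, the expected maximum is at most $4\log(|\mathcal F|2^{d/2})$. ∎

**Lemma 9 (Sampling into Subspaces).** *For each integer $m\ge1$ there are two families of subspaces of $\mathbb R^N$, depending only on $(N,n,K,m)$, with the following properties.*

- *The members of $\mathcal F_1$ have dimension at most $Kn$, and $\log|\mathcal F_1|\le m\log(e+2eNK/m)$.*
- *The members of $\mathcal F_2$ have dimension at most $mn$, and $\log|\mathcal F_2|\le m\log(e+eN/m)$.*
- *For $j=1,2$, all $x\in\mathcal X_{K,\lambda}$ and all $z\in\mathbb R^N$,*

$$
\langle z,x\rangle\le\max_{F\in\mathcal F_j}\|\Pi_Fz\|_2\ \sqrt{\|x\|_2^2+\lambda^2/m}.
$$

*Proof.* Let $\mathcal F_1$ consist of the spaces $\{Q\otimes D':D'\in\mathbb R^{n\times K}\}$, where $Q$ ranges over integer matrices with $\|Q\|_{1,1}\le m$. Let $\mathcal F_2$ consist of all sums of at most $m$ of the spaces $\operatorname{range}(S_u)$. A set of size $A$ has $\binom{A+m}m\le(e+eA/m)^m$ multisets of size at most $m$. Taking $A=2NK$ and $A=N$ gives the two cardinality bounds.

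Write $x=R\otimes D$. Let $\xi$ equal $\lambda\operatorname{sgn}(R_{uk})S_uD_k$ with probability $|R_{uk}|/\lambda$, and $0$ with the remaining probability. Let $\bar\xi$ be the average of $m$ independent copies of $\xi$. Then

$$
\mathbb E\bar\xi=x,\qquad \mathbb E\|\bar\xi\|_2^2\le\|x\|_2^2+\lambda^2/m .
$$

Every value of $\bar\xi$ lies in a member of $\mathcal F_1$ and in a member of $\mathcal F_2$. Hence

$$
\langle z,x\rangle=\mathbb E\langle z,\bar\xi\rangle\le\max_{F\in\mathcal F_j}\|\Pi_Fz\|_2\ \mathbb E\|\bar\xi\|_2,
$$

and Jensen's inequality finishes the proof. ∎

All the statistical lower bounds use one family of priors. Split $\mathbb R^{gq}$ into $g$ groups of $q$ coordinates. Let $\Theta(g,q,t)$ be the set of vectors that have exactly one nonzero entry in each group, equal to $\pm t$. In particular, $\Theta(g,1,t)=\{\pm t\}^g$. We pad vectors with zeros when needed.

**Lemma 10 (Gaussian Bayes Risk).** *Let $\theta$ be uniform on $\Theta(g,q,t)$, where $t^2\le\frac12\log(2q)$. Every estimator based on $\theta+\zeta$ satisfies $\mathbb E\|\hat\theta-\theta\|_2^2\ge gt^2/13$.*

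*Proof.* The groups are independent, so their Bayes risks add and we may take $g=1$. There are then $2q$ candidates, at mutual distance at least $\sqrt2\,t$. Let $\mathbb P_j$ be the law of the data under candidate $j$, and let $\mathbb P_0$ be the law of $\zeta$. Let $E_j$ be the event that candidate $j$ is nearest to $\hat\theta$, with ties broken by index.

The second moment of $d\mathbb P_j/d\mathbb P_0$ under $\mathbb P_0$ is $e^{t^2}$. Two applications of Cauchy–Schwarz give

$$
\frac1{2q}\sum_j\mathbb P_j(E_j)\le\frac1{2q}\sum_j\sqrt{e^{t^2}\mathbb P_0(E_j)}\le\sqrt{\frac{e^{t^2}}{2q}}\le2^{-1/4}.
$$

When the nearest candidate is wrong, the loss is at least $t^2/2$. Finally, $(1-2^{-1/4})/2>1/13$. ∎

**Lemma 11 (Choice of Prior).** *Let $d\ge1$ be an integer and let $s>0$. Consider either of the choices*

$$
\text{(a)}\quad\tau(q)=\sqrt{\tfrac12\log(2q)},\quad\omega=\sqrt{\log(e+d/s)};\qquad\quad
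\text{(b)}\quad\tau(q)=q^{1/p},\quad\omega=(d/s)^{\frac1{p-1}} .
$$

*There are integers $g,q\ge1$ and a real $t>0$ such that*

$$
gq\le d,\qquad gt\le s,\qquad t\le\tau(q),\qquad gt^2\gtrsim\min\{s^2,d,s\omega\}.
$$

*Proof.* If $s\ge d$, take $g=d$, $q=1$ and $t=\tau(1)\in[\frac12,1]$.

If $s<d$ and $s<\omega$, take $g=1$, $q=d$ and $t=\min\{s,\tau(d)\}$. In case (a), $s\le\sqrt{\log(e+d)}\lesssim\tau(d)$, as one sees by treating $s\le1$ and $s>1$ separately. In case (b), $s<\omega$ is equivalent to $s<\tau(d)$. So $t\gtrsim s$ in both cases.

If $\omega\le s<d$, then $\omega\ge1$. Take

$$
g=\lceil s/\omega\rceil\le\min\{d,2s/\omega\},\qquad q=\lfloor d/g\rfloor\ge\frac{d\omega}{4s},\qquad t=\min\{s/g,\tau(q)\}.
$$

In case (a), $2q\ge\max\{2,d/(2s)\}$. In case (b), $q\ge\omega^p/4$. Either way $\tau(q)\gtrsim\omega$. Since also $s/g\ge\omega/2$, we get $gt^2\gtrsim s\omega$. ∎

## Appendix B: Proofs of Main Results

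### B.1 Upper Bounds for Constrained CSDL

Put $\Delta=\hat X_\lambda-X$. Since $X$ is feasible, $\|\varepsilon-\Delta\|_2^2\le\|\varepsilon\|_2^2$, which is the same as

$$
\|\Delta\|_2^2\le2\langle\varepsilon,\Delta\rangle. \tag{4}
$$

In particular $\|\Delta\|_2\le2\|\varepsilon\|_2$, and (1) gives $\|\Delta\|_2\le2\lambda$. In every noise class, therefore, $\mathbb E\|\Delta\|_2^2\le4\min\{\lambda^2,N\}$. It remains to obtain the third entry of each rate.

**Proof of Theorem 1.** For $t>0$ let $\xi_i=(|\varepsilon_i|-t)_+$. By (4) and (1),

$$
\|\Delta\|_2^2\le2t\|\Delta\|_1+2\|\xi\|_2\|\Delta\|_2\le4t\lambda\sqrt n+2\|\xi\|_2^2+\tfrac12\|\Delta\|_2^2 .
$$

Hence

$$
\mathbb E\|\Delta\|_2^2\le8t\lambda\sqrt n+4\sum_i\mathbb E\xi_i^2. \tag{5}
$$

For noise in $\mathcal C_1$,

$$
\mathbb E\xi_i^2\le\int_0^\infty4u\,e^{-(t+u)^2/2}\,du\le4e^{-t^2/2}.
$$

With $t^2=2\log(e+N/(\lambda\sqrt n))$, the right side of (5) is at most $(8t+16)\lambda\sqrt n\lesssim t\lambda\sqrt n$.

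For noise in $\mathcal M_{p,1}$, we have $\mathbb E\xi_i^2\le\mathbb E[\varepsilon_i^2\mathbf 1\{|\varepsilon_i|>t\}]\le t^{2-p}$. With $t=(N/(\lambda\sqrt n))^{1/(p-1)}$, the right side of (5) is at most

$$
12t\lambda\sqrt n=12N^{\frac1{p-1}}(\lambda\sqrt n)^{\frac{p-2}{p-1}}. \qquad ∎
$$

**Proof of Theorem 2.** Apply Lemma 9 to $\Delta\in\mathcal X_{2K,2\lambda}$, and let $T_j=\max_{F\in\mathcal F_j}\|\Pi_F\varepsilon\|_2$. The families are deterministic and the lemma is uniform in $x$, so the dependence of $\Delta$ on $\varepsilon$ causes no difficulty. By (4),

$$
\|\Delta\|_2^2\le2T_j\sqrt{\|\Delta\|_2^2+4\lambda^2/m}\le2T_j^2+\tfrac12\|\Delta\|_2^2+2\lambda^2/m .
$$

Lemma 8 now gives, for every integer $m\ge1$,

$$
\mathbb E\|\Delta\|_2^2\lesssim\frac{\lambda^2}m+m\log\Big(e+\frac Nm\Big)+\min\{Kn+m\log K,\ mn\}. \tag{6}
$$

Let $\ell=\log(e+N/\lambda)$, and let $\rho\ge1$ be either $\ell+\log K$ or $\ell+n$. If $\lambda\le\sqrt\rho$, then $\|\Delta\|_2^2\le4\lambda^2\le4\lambda\sqrt\rho$. Otherwise take $m=\lceil\lambda/\sqrt\rho\rceil\le2\lambda/\sqrt\rho$. Then $\log(e+N/m)\le\ell+\frac12\log\rho\le2\rho$, so the first two terms of (6) are $\lesssim\lambda\sqrt\rho$.

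For the first choice of $\rho$ we have $m\log K\le2\lambda\sqrt\rho$, and for the second we have $mn\le2\lambda\sqrt\rho$. Therefore

$$
\mathbb E\|\Delta\|_2^2\lesssim\min\big\{Kn+\lambda\sqrt{\ell+\log K},\ \lambda\sqrt{\ell+n}\big\}
\le\lambda\sqrt\ell+\min\big\{Kn+\lambda\sqrt{\log K},\ \lambda\sqrt n\big\}. \qquad ∎
$$

### B.2 Lower Bounds

**Proof of Theorem 3.** Apply Lemma 11 with $d=\lfloor N/n\rfloor\ge N/(2n)$ and $s=\lambda/\sqrt n$. Use choice (a) for $\mathcal C_1$ and choice (b) for $\mathcal M_{p,1}$. Draw $\theta$ uniformly from $\Theta(g,q,t)$, and form $X$ by repeating each entry of $\theta$ in $n$ consecutive coordinates. This signal uses the single pattern $n^{-1/2}(1,\dots,1)$ with total weight $gt\sqrt n\le\lambda$, so $X\in\mathcal X_{K,\lambda}$.

Let $\varepsilon$ be an independent copy of $X$. Each coordinate of $\varepsilon$ is either identically zero, or equals $t$ and $-t$ with probability $1/(2q)$ each and $0$ otherwise. In case (b), $\mathbb E|\varepsilon_i|^p\le t^p/q\le1$. In case (a), the odd moments vanish, and for $j\ge1$,

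$$
\mathbb E\varepsilon_i^{2j}\le\frac{t^{2j}}q\le j!\,\frac{e^{t^2}-1}q\le j!\,\frac{\sqrt{2q}-1}q\le j!\le(2j-1)!! .
$$

Comparing power series with the standard Gaussian gives $\mathbb Ee^{u\varepsilon_i}\le e^{u^2/2}$. So the noise lies in the required class in both cases.

By exchangeability, $\mathbb E[X\mid Y]=\mathbb E[\varepsilon\mid Y]=Y/2$. The Bayes risk is therefore

$$
\tfrac14\mathbb E\|X-\varepsilon\|_2^2=\tfrac12ngt^2\gtrsim\min\{\lambda^2,\ N,\ \lambda\sqrt n\,\omega\}.
$$

Since $d/s\ge N/(2\lambda\sqrt n)$, this is $\gtrsim\Psi_{\rm comp}$ in case (a) and $\gtrsim\Psi_p$ in case (b). ∎

**Proof of Theorem 4.** Write $M^*=N\cdot M(\mathcal G_1)$. We first embed hypercubes in the signal class.

Fix $b\in[n]$ and an integer $G$ with $1\le G\le G_b:=\lfloor(N-n)/b\rfloor+1$. Suppose that $G\le K$ or $2^b\le K$. Put

$$
g=\min\big\{G,\ \max\{1,\lfloor\lambda/\sqrt b\rfloor\}\big\},\qquad t=\min\{1/2,\ \lambda/\sqrt b\}.
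$$

A vector in $\{\pm t\}^{gb}$ consists of $g$ blocks of length $b$. They all start at positions at most $N-n+1$, and at most $\min\{g,2^b\}\le K$ of them are distinct. Use the distinct blocks, normalized and padded to length $n$, as the dictionary. The total weight is $gt\sqrt b\le\lambda$, so $\{\pm t\}^{gb}\subseteq\mathcal X_{K,\lambda}$.

Since $t^2\le\frac14<\frac12\log2$, Lemma 10 applies with $q=1$. Treating $\lambda<\sqrt b$ and $\lambda\ge\sqrt b$ separately, we get

$$
M^*\gtrsim gbt^2\ge\tfrac18\min\{\lambda^2,\ \lambda\sqrt b,\ Gb\}. \tag{7}
$$

If $n>N/2$, take $b=n$ and $G=1$. Then $M^*\gtrsim\min\{\lambda^2,n\}\ge\Psi_{\rm joint}/2$, as required.

Now assume $n\le N/2$, so that $G_bb\ge N/2$ for every $b$. Put $B=\min\{\lambda^2,N\}$. We show that $M^*\gtrsim\min\{B,x_j\}$ for three quantities $x_j$.

1. Let $x_1=\min\{\lambda\sqrt n,Kn\}$. Use (7) with $b=n$ and $G=\min\{K,G_n\}$.
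2. Let $x_2=\min\{\lambda\sqrt n,\lambda\sqrt{\log K}\}$. This is zero if $K=1$. Otherwise use (7) with $b=\min\{n,\lfloor\log_2K\rfloor\}$ and $G=G_b$.
3. Let $x_3=\lambda\sqrt{\log(e+N/\lambda)}$. With $D_1=(1,0,\dots,0)$, the class contains the $\ell_1$ ball of radius $\lambda$ on the first $d=N-n+1\ge N/2$ coordinates. Use Lemma 11(a) with $s=\lambda$, and then Lemma 10.

Finally,

$$
\Psi_{\rm joint}\le\min\{B,\ x_1+x_2+x_3\}\le\sum_{j=1}^3\min\{B,x_j\}\lesssim M^*. \qquad ∎
$$

### B.3 Polynomial-Time Estimation

**Proof of Theorem 5.** Write $X=R\otimes D$ and $\lambda_k=\|R_k\|_1$, and discard the columns with $\lambda_k=0$.

*Step 1: a feasible point.* Call block $i$ heavy if $|R_{uk}|>a$ for some $k$ and some $u$ with $(i,u)\in\mathcal I$. At most $\lambda/a$ entries of $R$ exceed $a$ in absolute value, so there are at most $2\lambda/a$ heavy blocks. Let $h^\circ$ be their indicator vector.

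Define $z_k\in\mathbb R^{\mathcal I}$ by $z_k(i,u)=(1-h^\circ_i)R_{uk}$. Then $\|z_k\|_1\le2\lambda_k$ and $\|z_k\|_\infty\le a$. Set

$$
\begin{pmatrix}U^\circ&W^\circ\\W^{\circ\top}&V^\circ\end{pmatrix}
=\sum_k\frac1{\lambda_k}\begin{pmatrix}z_k\\\lambda_kD_k\end{pmatrix}\begin{pmatrix}z_k\\\lambda_kD_k\end{pmatrix}^{\!\top}.
$$

This point satisfies (3), because

$$
\operatorname{tr}V^\circ\le\sum_k\lambda_k\le\lambda,\qquad
\|U^\circ\|_{1,1}\le\sum_k\frac{\|z_k\|_1^2}{\lambda_k}\le4\lambda,\qquad
\operatorname{tr}U^\circ\le\sum_k\frac{\|z_k\|_1\|z_k\|_\infty}{\lambda_k}\le2Ka .
$$

Moreover $\mathcal A(W^\circ)=\sum_i(1-h_i^\circ)P_iX$. The residual at this point is therefore $\sum_i(1-h_i^\circ)P_i\varepsilon$, whose norm is at most $\|\varepsilon\|_2$.

It follows that the computed solution satisfies $\|Y-\tilde X\|_2^2\le\|\varepsilon\|_2^2+\lambda$. Expanding the square and using $\mathbb E\langle\varepsilon,X\rangle=0$,

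$$
\mathbb E\|\tilde X-X\|_2^2\le\lambda+2\,\mathbb E\sup_h\sum_ih_i\langle\varepsilon,P_iY\rangle+2\,\mathbb E\sup_W\langle\varepsilon,\mathcal A(W)\rangle. \tag{8}
$$

Both suprema run over the feasible set (3), which does not depend on $Y$.

*Step 2: the copied blocks.* For feasible $h$,

$$
\sum_ih_i\langle\varepsilon,P_iY\rangle\le\frac{2\lambda}a\max_i\|P_i\varepsilon\|_2^2+\sum_i|\langle\varepsilon,P_iX\rangle| .
$$

By Lemma 8, the maximum has expectation at most $4\bar n$. The sum has expectation at most $\sum_i\|P_iX\|_2\le2\lambda$, since each shifted pattern meets at most two blocks. The first expected supremum in (8) is thus at most $8\lambda\bar n/a+2\lambda$.

*Step 3: the semidefinite part.* By Talagrand's comparison inequality, we may replace $\varepsilon$ by $\zeta$ in the last term of (8), at the cost of a constant factor.

For $\alpha=(i,u)\in\mathcal I$ let $A_\alpha=P_iS_u$. Let $H\in\mathbb R^{\mathcal I\times n}$ have rows $A_\alpha^\top\zeta$, and let $\Gamma=HH^\top$. A feasible positive semidefinite matrix factors as $U=F_1F_1^\top$, $V=F_2F_2^\top$, $W=F_1F_2^\top$. Hence

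$$
\langle\zeta,\mathcal A(W)\rangle=\operatorname{tr}(H^\top F_1F_2^\top)\le\|H^\top F_1\|_{2,2}\|F_2\|_{2,2}=\sqrt{\langle\Gamma,U\rangle\operatorname{tr}V}. \tag{9}
$$

The entry $\Gamma_{\alpha\alpha'}$ equals $\zeta^\top A_\alpha A_{\alpha'}^\top\zeta$. The matrix $A_\alpha A_{\alpha'}^\top$ has operator norm at most $1$ and rank at most $n$, so its squared Frobenius norm is at most $n$.

For $\alpha'=(i',u')$, its trace is $\operatorname{tr}(S_{u'}^\top P_{i'}P_iS_u)$. This vanishes if $i\ne i'$. It also vanishes if $u\ne u'$, because $P_{i'}P_i$ is diagonal. So $\mathbb E\Gamma$ is diagonal, with entries at most $n$.

Let $\Lambda=\max_{\alpha,\alpha'}|\Gamma_{\alpha\alpha'}-\mathbb E\Gamma_{\alpha\alpha'}|$. Apply the Hanson–Wright inequality, take a union bound over at most $4N^2$ pairs, and integrate the tail. This gives

$$
\mathbb E\Lambda\lesssim\sqrt{nL}+L\lesssim\sqrt{\bar nL}.
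$$

Every feasible $U$ satisfies

$$
\langle\Gamma,U\rangle\le n\operatorname{tr}U+\Lambda\|U\|_{1,1}\le2nKa+4\lambda\Lambda .
$$

By (9) and Jensen's inequality,

$$
\mathbb E\sup_W\langle\zeta,\mathcal A(W)\rangle\lesssim\sqrt{\lambda\bar nKa}+\lambda(\bar nL)^{1/4}.
$$

*Step 4: conclusion.* Substituting into (8),

$$
\mathbb E\|\tilde X-X\|_2^2\lesssim\lambda(\bar nL)^{1/4}+\frac{\lambda\bar n}a+\sqrt{\lambda\bar nKa}.
$$

For $a=(\lambda\bar n/K)^{1/3}$, each of the last two terms equals $K^{1/3}(\lambda\bar n)^{2/3}$. ∎

**Proof of Theorem 6.** Suppose that such an estimator $\hat X$ exists. Let $\gamma=\beta-\kappa-\frac14>0$, and fix a rational $\eta$ with $0<\eta<\min\{\gamma,\delta/2,1/2\}$. Put

$$
m=\Big\lfloor\frac N{Kn}\Big\rfloor,\qquad s_1=\lfloor n^{\gamma-\eta}\rfloor,\qquad s_2=\lfloor n^{1/2-\eta}\rfloor,\qquad\mu=\frac1{\log n}.
$$

Then $m\asymp n^{\nu-\kappa-1}$ and $\nu-\kappa-1\ge2\gamma$. So $s_1=o(\sqrt m)$ and $s_2=o(\sqrt n)$, as the conjecture requires. We construct a test for an input $Z\in\{\pm1\}^{m\times n}$.

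*Step 1: from signs to Gaussians.* Let $\phi_\mu$ be the density of $\mathcal N(\mu,1)$. Map $+1$ to a draw from $\phi_\mu$. Map $-1$ to a draw from the density $(2\phi_0-\phi_\mu)_+/(1+\varrho)$, where $\varrho=\int(\phi_\mu-2\phi_0)_+$.

The inequality $\phi_\mu(x)>2\phi_0(x)$ forces $x>(\log2)/\mu$, so $\varrho=e^{-\Omega(\log^2n)}$. The second density is within $L^1$ distance $2\varrho$ of $2\phi_0-\phi_\mu$. A uniform sign is therefore mapped to within total variation distance $\varrho$ of $\mathcal N(0,1)$.

Both distribution functions are explicit in terms of the Gaussian one. Their rounded versions can thus be sampled in polynomial time by bisection, with total variation error at most $2^{-n}$.

*Step 2: the test.* Generate $K-1$ independent matrices from $H_1$, and insert $Z$ among them at a uniform position $k_*\in[K]$. Apply Step 1 independently to every entry. Concatenate all $Km$ rows and append independent standard Gaussians to obtain $Y\in\mathbb R^N$.

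Let $\hat Q\in\mathbb R^{m\times n}$ be the part of $\hat X(Y)$ that corresponds to matrix $k_*$. Let $\hat A$ index its $s_1$ rows of largest Euclidean norm, and let $\hat B$ index its $s_2$ columns of largest norm. Declare $H_1$ if the average of $Z$ over $\hat A\times\hat B$ is at least $1/2$. This takes polynomial time.

*Step 3: the null hypothesis.* By Hoeffding's inequality and a union bound, the probability that any $s_1\times s_2$ submatrix has average at least $1/2$ is at most $m^{s_1}n^{s_2}e^{-s_1s_2/8}$. This tends to zero, because $s_1$ and $s_2$ grow polynomially in $n$.

*Step 4: the alternative.* Let $A_k\times B_k$ be the planted submatrix of matrix $k$. Let $X$ be the concatenation of the rows of the matrices $Q_k=\mu\mathbf 1_{A_k}\mathbf 1_{B_k}^\top$, padded with zeros. It uses the patterns $D_k=\mathbf 1_{B_k}/\sqrt{s_2}$ with total weight $K\mu s_1\sqrt{s_2}$, which is at most $\lambda$ for large $n$. So $X\in\mathcal X_{K,\lambda}$.

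Under $H_1$ the $K$ matrices are independent and identically distributed, so $k_*$ is independent of $(X,Y)$. By Step 1, the law of $(k_*,X,Y)$ is within total variation distance $o(1)$ of an ideal law in which $Y=X+\zeta$ and $k_*,X,\zeta$ are independent. Under the ideal law,

$$
\mathbb E\|\hat Q-Q_{k_*}\|_{2,2}^2\le\frac1K\,\mathbb E\|\hat X-X\|_2^2=O(n^{\gamma+1/2-\delta})=o(\mu^2s_1s_2).
$$

Hence $\|\hat Q-Q_{k_*}\|_{2,2}^2/(\mu^2s_1s_2)\to0$ in probability, under the actual law as well.

Write $A=A_{k_*}$ and $B=B_{k_*}$. Pair each row $i\in A\setminus\hat A$ with a distinct row $i'\in\hat A\setminus A$. In $\hat Q$, row $i'$ has norm at least that of row $i$. In $Q_{k_*}$, row $i'$ is zero and row $i$ has norm $\mu\sqrt{s_2}$. The two row errors therefore have norms summing to at least $\mu\sqrt{s_2}$, and squared norms summing to at least $\mu^2s_2/2$.

It follows that $|A\setminus\hat A|/s_1\to0$ in probability. The same argument for columns gives $|B\setminus\hat B|/s_2\to0$. So the average of $Z$ over $\hat A\times\hat B$ tends to $1$ in probability. Both error probabilities of the test tend to zero, which contradicts the conjecture. ∎

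**Proof of Corollary 7.** The conditions give $\kappa+1<\beta<\nu$. Hence $Kn=o(\lambda)$, $\log K\lesssim\log n$ and $\log(e+N/\lambda)\asymp\log n$. Also $\lambda\sqrt{\log n}=o(\min\{\lambda^2,N\})$, so $\Psi_{\rm joint}\asymp\lambda\sqrt{\log n}$. Theorems 2 and 4 give the minimax rate.

Since $\bar n\asymp n$ and $\lambda\gtrsim Kn^{5/4}$, we have $K^{1/3}(\lambda\bar n)^{2/3}\lesssim\lambda n^{1/4}$. The remaining claims follow from Theorems 5 and 6. ∎
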